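\documentclass[aps,onecolumn,amsmath]{revtex4}
\usepackage{amssymb,amsthm,hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Ep}{E_{\mathrm{prod}}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\adj}{\mathrm{adj}}
\newcommand{\eps}{\varepsilon}

\newtheorem{lem}{Lemma}
\newtheorem*{critthm}{Critical Energy Theorem}
\newtheorem*{eightthm}{Figure Eight Theorem}
\newtheorem*{paththm}{Path Theorem}
\newtheorem*{blockthm}{Block Bound}

\begin{document}

\title{The Critical Energy of Random Quantum 2-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Random quantum 2-SAT on $N$ qubits, with Haar-random rank-one projectors, becomes unsatisfiable at clause density $\alpha=1/2$. Laumann, Moessner, Scardicchio and Sondhi bounded its ground state energy by $O((\alpha-1/2)^2N)$ and expected this bound to be saturated. We show that it can be improved by exactly two powers. If $\alpha\downarrow1/2$ with $(\alpha-1/2)^3N\to\infty$, the ground state energy is asymptotic in probability to $A(\alpha-1/2)^4N$. The constant $A$ is given by a variational formula and satisfies $0<A<8/9$. The best product state obeys the same law with amplitude exactly $8/9$, so entanglement removes a fixed fraction of the energy arbitrarily close to the threshold. We also treat the basic frustrated graph, a loop of length $L$ cut by a chord into arcs of comparable length. Its energy is of order $1/L$, with an exponential limit law.
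\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\label{sec:intro}

A satisfiability threshold tells us when frustration appears. To learn how strong the frustration is, we need the ground state energy. This second question is especially important for quantum satisfiability (QSAT) \cite{Bravyi}. A projector, unlike a Boolean clause, can be violated by an arbitrarily small amount, so counting unsatisfiable subgraphs gives no lower bound on the energy by itself.

Laumann, Moessner, Scardicchio and Sondhi \cite{LMSS} introduced the random ensemble and located the threshold of 2-QSAT. A connected graph with generic rank-one projectors is satisfiable precisely when it has at most one loop. The transition therefore occurs with the giant component, at $\alpha=1/2$. Above it they gave the bound $E_0=O((\alpha-1/2)^2N)$ and suggested that this is the true behavior. They also argued for $E_0\ge N^{1-o(1)}$ by packing disjoint ``figure eights'', which are loops with one chord. That argument takes as an unproved input that the energy of a figure eight is only polynomially small in its length.

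To our knowledge these remain the best published estimates near the threshold (see the review \cite{review}). Later studies of random 2-QSAT concern satisfiability and counting for other distributions of projectors \cite{deBeaudrap,Potirniche}. For 3-QSAT, Hsu \emph{et al.} \cite{Hsu} compared product and quantum energies numerically, and Chan and Xu \cite{ChanXu} certify an extensive energy at large constant density. Mourrat \cite{Mourrat} proved an extensive gap between product and quantum energies in a fully connected spin glass. In classical random 2-SAT, the number of violated clauses is cubic in the distance to the threshold, up to at most a logarithm \cite{CGHS}.

In this work we determine the asymptotic energy just above the threshold, and find the exponent four. The reason is as follows. At $\alpha=(1+\eps)/2$ the core of the graph consists of order $\eps^3N$ paths of length about $1/\eps$. One third of them must carry a domain wall. Each wall settles at the weakest spot of its path, where it costs about $\eps$. Most of our effort goes into proving that entangled states can do no better than to dress each wall locally. The dressing leaves the exponent unchanged and strictly lowers the amplitude.

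Several ingredients are borrowed. We use a quantitative form of Bravyi's rule for composing constraints \cite{Bravyi,Arad}. Transfer matrices were used to classify the gaps of translation-invariant chains by Bravyi and Gosset \cite{BG}. Our transfer matrices generate a random affine recursion of Kesten's type \cite{Kesten}, and our treatment of its clustered extremes follows Refs.~\cite{deHaan,BasrakSegers}. The last step adapts the percolation formula for random minimum spanning trees \cite{BFM}.

We state the results in Sec.~\ref{sec:def}. In Sec.~\ref{sec:path} we find the cost of frustrating one long path. In Sec.~\ref{sec:graphs} we reduce the energy of a graph made of such paths to a classical deletion problem, and solve it. Sec.~\ref{sec:conclusion} lists open questions, and Appendix~\ref{sec:block} proves a moment bound.

\section{Definitions and results}
\label{sec:def}

Place a qubit on each vertex of a graph and an independent Haar-random unit vector $\phi_e\in\CC^2\otimes\CC^2$ on each edge. Let $E_0$ be the lowest eigenvalue of $H=\sum_e|\phi_e\rangle\langle\phi_e|$, and let $\Ep$ be the least energy of a product of one-qubit states. In random 2-QSAT, each pair of the $N$ qubits is an edge independently with probability $2\alpha/N$.

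The results involve two constants $\kappa_0,\kappa_1\in(3,\infty)$. Both are values of the function $\kappa(\nu)$ of Eq.~(\ref{eq:kappa}), where $\nu$ is the law of a finite rooted tree. For $\kappa_0$ the tree is a single vertex. For $\kappa_1$ it is a Galton--Watson tree with Poisson(1) offspring.

\begin{critthm}
Let $\alpha=(1+\eps)/2$, where $\eps\to0$ and $\eps^3N\to\infty$. Then, in probability,
\[
\frac{E_0}{\eps^4N}\to\frac1{6\kappa_1},\qquad \frac{\Ep}{\eps^4N}\to\frac1{18}.
\]
\end{critthm}

The amplitude in the abstract is $A=8/(3\kappa_1)$. Since $\eps$ may vanish arbitrarily slowly, the same limits hold if we take $N\to\infty$ first and then $\eps\downarrow0$.

\begin{eightthm}
Let the graph be a loop of length $L$ with one chord, which divides it into two arcs each of length at least a fixed fraction of $L$. For every $y>0$, as $L\to\infty$,
\[
\PP(LE_0>y)\to e^{-\kappa_0y},\qquad \PP(L\Ep>y)\to e^{-3y}.
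\]
\end{eightthm}

In particular $\EE E_0\ge(1/\kappa_0-o(1))/L$, which supplies the input assumed in Ref.~\cite{LMSS}.

Below, \emph{w.h.p.} means with probability tending to one. The symbols $C$ and $c_0$ denote positive absolute constants that may change from line to line.

\section{Domain walls on a path}
\label{sec:path}

Consider qubits $0,\dots,L$, with edge $i$ joining $i-1$ to $i$. Each interior qubit is the root of an independent finite random tree. The common law of the trees may depend on $L$, but converges in total variation to a law $\nu$. We must keep the trees, because a leaf attached to an entangled qubit cannot in general be satisfied for free.

Freeze the two end qubits in pure states and minimize the energy over everything else. The \emph{weight} $w$ of the path is the maximum of this minimum over the two end states. All edges but the last can be satisfied by a product state, so $w\le1$. In the \emph{product problem} all states, including those in the definition of $w$, are required to be product states. The two problems are treated together until Sec.~\ref{sub:limit}.

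\subsection{Two satisfying states}

Write $f_i=\langle\phi_i|$ as a bilinear form, $f_i(x,y)=\det(T_ix,y)$. The transfer matrix $T_i$ is uniform among $2\times2$ matrices of Frobenius norm one. For $k<i$ put $T_{ki}=T_i\cdots T_{k+1}$ and $f_{ki}(x,y)=\det(T_{ki}x,y)$.

Functionals of a few qubits act on a state by contraction, leaving a vector on the other qubits. Throughout, $\Psi$ is a unit vector, which may involve additional qubits. Its energy on the path and the trees is $\cE$, and $\cE_{ki}=\sum_{k<l\le i}\|f_l\Psi\|^2$. Our inequalities for $\Psi$ are assembled from local ones, so they remain valid if $0$ and $L$ are the same qubit.

Draw independent Haar-random unit vectors $u_0$ and $s_L$. Define $u_i$ by normalizing $T_iu_{i-1}$, and $s_{i-1}$ by normalizing $T_i^{\adj}s_i$, where $\adj$ denotes the adjugate. Extend both to the trees by transfer matrices. This gives two satisfying product states $u$ and $s$. Reflecting the path exchanges their roles, so each statement about $u$ has a mirror image for $s$, which we mark by a prime.

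The \emph{$u$-frame} of qubit $i$ is the orthonormal basis $|0\rangle=u_i$, $|1\rangle=u_i^\perp$ of determinant one. The $s$-frame is defined likewise. Put $U_i=\det(u_i,\cdot)=\langle u_i^\perp|$ and $S_i=\det(s_i,\cdot)$. Let $P^u_I$ and $P^s_I$ project the path qubits in an interval $I$ onto $u$ and $s$. Finally, set
\[
n=\lceil\log^2L\rceil,\qquad Q_0=P^s_{[1,2n]},\qquad Q_L=P^u_{[L-2n,L)} .
\]
The next theorem says that a path either pays its weight or fixes the state of one of its ends.

\begin{paththm}
There is $\kappa=\kappa(\nu)\in(3,\infty)$ such that $\PP(Lw>y)\to e^{-\kappa y}$ for all $y>0$. For each fixed $\eta>0$, w.h.p.\ every $\Psi$ satisfies
\begin{align}
w\,\|(1-Q_0)(1-Q_L)\Psi\|^2&\le(1+\eta)\cE+L^{-10},\label{eq:pay}\\
\max\left(\|S_0Q_0\Psi\|^2,\|U_LQ_L\Psi\|^2\right)&\le2L^{1/2}\cE+L^{-10}.\label{eq:pin}
\end{align}
The same holds in the product problem, with $\kappa=3$.
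\end{paththm}

We first collect the relevant distributions. In $u$-frames,
\[
T_i=\begin{pmatrix}b_i&c_i\\0&a_i\end{pmatrix},\qquad
T_{ki}=\lambda_{ki}\begin{pmatrix}1&\gamma_{ki}\\0&\rho_{ki}\end{pmatrix},\qquad \lambda_{ki}=b_{k+1}\cdots b_i .
\]
By unitary invariance the triples $(a_i,b_i,c_i)$ are i.i.d. Up to a common normalization, $a$ and $c$ are standard complex Gaussians and $b^2$ is a Gamma(2) variable, all independent. After normalization $b^2$ is Beta(2,2), so $\EE b^{-2q}<\infty$ for $q<2$. Also
\[
\omega(q):=\EE|a/b|^{2q}=\Gamma(1+q)\Gamma(2-q)\qquad(-1<q<2).
\]
Thus $\omega(0)=\omega(1)=1$, $\omega<1$ on $(0,1)$, and $\omega(1/2)=\pi/4$. Lowering $k$ by one uses a fresh triple:
\begin{equation}
(\gamma,\rho)\mapsto\left(\frac{c+a\gamma}{b},\frac{a\rho}{b}\right).\label{eq:rec}
\end{equation}
In particular $\EE|\gamma_{ki}|^2=i-k$.

Write $s_i\propto\sigma_iu_i+u_i^\perp$. Since $s_i$ is Haar distributed and independent of everything to its left, $\sigma_i$ is independent of the triples $1,\dots,i$ and has density $\pi^{-1}(1+|\sigma|^2)^{-2}$. Moreover $\sigma_k=\rho_{ki}\sigma_i-\gamma_{ki}$. So $-\sigma$, read from right to left, is the stationary version of the Markov chain $\gamma$ in (\ref{eq:rec}).

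This chain has a positive continuous transition density, and one step from $\gamma$ has expected modulus at most $\frac\pi4(|\gamma|+1)$. The geometric drift theorem \cite[Ch.~15]{MT} then gives two facts. The hitting time of a disc from a fixed point has an exponential tail. Also, the parts of the sequence $(a_i,b_i,c_i,\sigma_i)$ on the two sides of a gap of length $t$ are independent up to total variation error $Ce^{-c_0t}$. We call the second fact \emph{mixing}.

A sharp wall at edge $j$, with $u$ on its left and $s$ on its right, costs
\begin{equation}
h_j=|f_j(u_{j-1},s_j)|^2=\frac{b_j^2}{1+|\sigma_j|^2}.\label{eq:h}
\end{equation}
Let $f^{00},f^{01},f^{10},f^{11}$ be the coefficients of $f_j$ in the $u$-frame at $j-1$ and the $s$-frame at $j$. They form a uniform unit vector, independent of $u_0$, $s_L$ and the other edges. Hence $h_j=|f^{00}|^2$ has density $3(1-h)^2$. Since $\sigma_{j-1}=-f^{10}/f^{00}$, we have for $k<j$
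\begin{equation}
\frac{h_j}{h_k}=\frac{h_j+|\rho_{k,j-1}f^{10}+\gamma_{k,j-1}f^{00}|^2}{b_k^2}.\label{eq:ratio}
\end{equation}

Finally, let $\Delta_i=|\det(u_i,s_i)|=(1+|\sigma_i|^2)^{-1/2}$. W.h.p.\ all $\Delta_i$ are at least $1/L$. Taking the determinant of $(T_{ki}u_k,T_{ki}s_k)$ and using $\EE|\rho_{ki}|=(\pi/4)^{i-k}$, we find that w.h.p.
\begin{equation}
\frac{\|T_{ki}s_k\|}{\|T_{ki}u_k\|}=|\rho_{ki}|\frac{\Delta_k}{\Delta_i}\le L^{-20}\qquad\text{whenever }i-k\ge n.\label{eq:contract}
\end{equation}

\subsection{Distant qubits obey a classical clause}

A long segment enforces the clause ``my left end is $s$ or my right end is $u$''. We need only a crude bound on how strongly it does so.

\begin{lem}\label{lem:clause}
There are random variables $R_{ki}$, depending only on the edges between $k$ and $i$, with $\EE\sqrt{R_{ki}}\le6(i-k)^2$ and the following property. W.h.p., for all $n\le i-k\le4n$ and all $\Psi$,
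\[
\|S_kU_i\Psi\|\le2\sqrt{R_{ki}\cE_{ki}}+L^{-20}.
\]
\end{lem}

\begin{proof}
For $k<l<i$, Cramer's rule gives
\[
f_{ki}(x,y)\,v=f_{li}(v,y)\,T_{kl}x+f_{kl}(x,v)\,T_{li}^{\adj}y .
\]
Both sides are linear maps from the qubits $k,l,i$ to $\CC^2$. Therefore
\begin{equation}
\|f_{ki}\Psi\|\le\|T_{kl}\|\,\|f_{li}\Psi\|+\|T_{li}\|\,\|f_{kl}\Psi\|.\label{eq:compose}
\end{equation}
All the operator norms are at most one, so induction and Cauchy--Schwarz give
\begin{equation}
\|f_{ki}\Psi\|^2\le(i-k)\cE_{ki}.\label{eq:trivial}
\end{equation}

Let $R_{ki}$ be the least constant with $\|f_{ki}\Psi\|^2\le R_{ki}\|T_{ki}\|^2\cE_{ki}$ for all $\Psi$. It is at most 2 for a single edge, and by (\ref{eq:compose})
\[
\sqrt{R_{ki}}\le\frac{\|T_{li}\|\,\|T_{kl}\|}{\|T_{li}T_{kl}\|}\left(\sqrt{R_{kl}}+\sqrt{R_{li}}\right).
\]
Replace $T_{l+1}$ by $T_{l+1}V$, with $V$ Haar-random in $SU(2)$. This preserves the law of the edges and changes only the denominator on the right. Using top singular vectors, the fraction is at most $1/|\langle x,Vy\rangle|$ for two unit vectors $x,y$, and this has mean 2. Repeated bisection gives $\EE\sqrt{R_{ki}}\le\sqrt2\cdot4^{\lceil\log_2(i-k)\rceil}\le6(i-k)^2$.

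Now write $T_{ki}u_k=\lambda u_i$ and $T_{ki}s_k=\tilde\lambda s_i$. Expanding in the basis $u_k,s_k$ gives
\[
\det(u_k,s_k)f_{ki}=-\lambda S_kU_i+\tilde\lambda U_kS_i,\qquad \Delta_k\|T_{ki}\|\le\lambda+|\tilde\lambda| .
\]
The claim follows, since $|\tilde\lambda|\le L^{-20}\lambda$ by (\ref{eq:contract}).
\end{proof}

\subsection{Blocks propagate}

Next we show that $n$ consecutive qubits in the state $u$ force the following qubit into $u$. That is, we bound
\[
F_i=\|U_iP^u_{[i-n,i)}\Psi\|\qquad(i\ge n).
\]
We do so by cutting the path at carefully chosen places.

Start at $k_0=i$. Given $k_r$, let $k_{r+1}$ be the largest $k<k_r$ such that $|\gamma_{k,k_r}|\le1/2$ or $k=k_r-m$. Here $m$ is a constant. Let $\lambda,\gamma,\rho$ belong to the block $[k_{r+1},k_r]$, and put
\[
A_r=|\gamma|^2+|\rho|^2,\qquad B_r=m/\lambda^2 .
\]
The blocks are i.i.d. Appendix~\ref{sec:block} provides $m$ and $\theta\in(0,1/2)$ such that
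\begin{equation}
\EE\left[A^p|\rho|^{-2\theta}\right]<1,\qquad p=1+0.95\,\theta .\label{eq:block}
\end{equation}
For $0\le r<\lfloor n/m\rfloor$ define $G_{ir}=A_0\cdots A_{r-1}B_r$, and let $g_i=\sum_rG_{ir}$.

\begin{lem}\label{lem:prop}
We have
\begin{equation}
\EE\sqrt{G_{ir}}\le Ce^{-c_0r},\qquad \EE\left[G_{ir}^p|\rho_{k_r,i}|^{-2\theta}\right]\le Ce^{-c_0r}.\label{eq:moments}
\end{equation}
W.h.p., for all $i\ge n$ and all $\Psi$,
\begin{equation}
F_i\le\sum_r\sqrt{G_{ir}\,\cE_{k_{r+1}k_r}}+L^{-20}\le\sqrt{g_i\,\cE_{i-n,i}}+L^{-20}.\label{eq:prop}
\end{equation}
\end{lem}

\begin{proof}
Since $p<2$ and a block has at most $m$ edges, $\EE B^p<\infty$. With (\ref{eq:block}) this gives the second bound in (\ref{eq:moments}). By optional stopping, a block has $\EE|\rho|^{2q}\le1$ for $0\le q\le1$. H\"older's inequality then gives the first bound, through
\[
\EE\sqrt A\le\left(\EE A^p|\rho|^{-2\theta}\right)^{\frac1{2p}}\left(\EE|\rho|^{\frac{2\theta}{2p-1}}\right)^{1-\frac1{2p}}<1 .
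\]

On the two end qubits of a block, in $u$-frames,
\begin{equation}
\langle01|=f_{k_{r+1}k_r}/\lambda-\langle1|\otimes\left(\gamma\langle1|-\rho\langle0|\right).\label{eq:step}
\end{equation}
Apply this to $P^u_{[i-n,k_{r+1})}\Psi$. The projector acts outside the block, so it cannot increase the energy inside. By (\ref{eq:trivial}),
\[
\|U_{k_r}P^u_{[i-n,k_r)}\Psi\|\le\sqrt{B_r\cE_{k_{r+1}k_r}}+\sqrt{A_r}\,\|U_{k_{r+1}}P^u_{[i-n,k_{r+1})}\Psi\| .
\]
Iterating leaves a remainder of at most $\prod_r\sqrt{A_r}$. Its mean is at most $Ce^{-c_0n}$, so w.h.p.\ it is below $L^{-20}$ for all $i$.
\end{proof}

The second bound in (\ref{eq:moments}) is what keeps logarithms out of the final result. It says that $g_i$ is rarely large unless a sharp wall is cheap nearby, as we now make precise.

\subsection{Weak links are isolated}

Call edge $j$ \emph{deep} if $h_j\le L^{-0.9}$. A \emph{weak link} is a deep edge $j$, with $20n<j<L-20n$, that minimizes $h$ within distance $n$. Put $Y_j=1+g_{j-1}+g_j'$.

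\begin{lem}\label{lem:env}
For some constant $\delta\in(0,1/2)$, the following hold w.h.p.
\begin{enumerate}
\item[(a)] Every deep edge is within distance $n$ of a weak link. Distinct weak links are more than $L^{1/2}$ apart.
\item[(b)] $g_i\le L^{1-\delta}$ unless $(i-n,i]$ contains a deep edge.
\item[(c)] For each weak link $j$, we have $g_i\le L^{1/2}$ for $j-n\le i<j$, and $R_{ki}\le L^{1/2}$ for $j\le k<i\le j+4n$. The bound on $R_{ki}$ also holds for $j=1$, and $g_L,g_0'\le L^{1/2}$.
\end{enumerate}
Moreover, for all $x,K>0$, the expected number of weak links with $K/L<h_j<2xY_j/L$ is at most $Cx^pK^{1-p}$.
\end{lem}

\begin{proof}
(a) W.h.p.\ no deep edge is within $20n$ of an end. By mixing, the expected number of deep pairs at a distance in $(n,L^{1/2}]$ is $O(L^{1.5-1.8})$. So w.h.p.\ the deep edges form clusters of diameter at most $n$, more than $L^{1/2}$ apart. Each cluster contains exactly one weak link.

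(b) If $(i-n,i]$ has no deep edge, then (\ref{eq:h}) gives $|\rho_{k_r,i}\sigma_i-\gamma_{k_r,i}|^2\le L^{0.9}$ for each $r<\lfloor n/m\rfloor$. Condition on the triples up to $i$. The density of $\sigma_i$ is at most $1/\pi$, so this event has probability at most
\[
\min\left(1,L^{0.9}|\rho_{k_r,i}|^{-2}\right)\le L^{0.9\theta}|\rho_{k_r,i}|^{-2\theta}.
\]
By (\ref{eq:moments}) and Minkowski's inequality, $\EE[g_i^p;\text{ no deep edge}]\le CL^{0.9\theta}$. Hence (b) fails with probability at most $CL^{1+0.9\theta-p(1-\delta)}$. This vanishes for small $\delta$, as $p=1+0.95\theta$.

(c) The variables listed for $j$ are independent of $h_j$. By Lemmas~\ref{lem:clause} and \ref{lem:prop}, one of them exceeds $L^{1/2}$ with probability $O(n^4L^{-1/4})$. The expected number of deep edges is only $O(L^{0.1})$.

For the last statement, condition on $f^{00}$, with $h_j\le L^{-0.9}$, and on the triples up to $j-1$. If $j$ is a weak link, (\ref{eq:ratio}) gives $|\rho_{k,j-1}f^{10}+\gamma_{k,j-1}f^{00}|\le1$ for $j-n\le k<j$. The conditional density of $f^{10}$ is bounded, so for each $k$ this has probability at most $C|\rho_{k,j-1}|^{-2\theta}$. Take $k=k_r$, argue as in (b), and add the mirror bound. We obtain
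\[
\EE\left[Y_j^p;\ j\text{ is a weak link}\,\middle|\,h_j\right]\le C .
\]
The expected number in question is therefore at most $3L\int_{K/L}^\infty C\,(2x/(hL))^p\,dh$.
\end{proof}

\subsection{Every state pays for a wall}

Let $w_j^M$ be the least energy of a state that equals $u$ on the qubits before $j-M$ and equals $s$ on the qubits from $j+M$ onward, including their trees. The qubits in $[j-M,j+M)$ and their trees are free. Fix $x,K>0$ and an integer $J\ge2$, and set
\[
M=J^2,\qquad W=\min\{w_j^M:\ j\text{ is a weak link and }h_j\le K/L\},
\]
with $W=\infty$ if there is no such link.

\begin{lem}\label{lem:wall}
W.h.p.\ $w\le W+O(L^{-20})$. With probability at least $1-Cx^pK^{1-p}-CKJ^{-1/4}-o(1)$, every $\Psi$ satisfies
\begin{equation}
\min(W,x/L)\,\|(1-Q_0)(1-Q_L)\Psi\|^2\le(1+CJ^{-1/2})\cE+L^{-20}.\label{eq:wall}
\end{equation}
\end{lem}

\begin{proof}
\emph{Upper bound.} Given the frozen state of qubit 0, choose a unit vector $v$ within $O(L^{-10})$ of it with $|\det(v,s_0)|\ge L^{-10}$. Place qubits $1,\dots,n$ and their trees on the forward trajectory of $v$. By (\ref{eq:contract}), qubit $n$ is then within $O(L^{-10})$ of $u_n$, up to a phase. So we can join the frozen end to $u$ at cost $O(L^{-20})$. Join the other end to $s$ in the same way, and insert the wall that attains $W$.

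\emph{Cost of one wall.} For a weak link $j$, let $D_j=P^u_{[j-2n,j)}P^s_{[j,j+2n)}$. Let $\cE^j$ be the energy of $\Psi$ on the qubits $[j-2n,j+2n]$ and their trees. Expand $f_j$ in its four coefficients and project the other qubits of $D_j$. By (\ref{eq:prop}) and Cauchy--Schwarz,
\[
\sqrt{h_j}\,\|D_j\Psi\|\le\|f_j\Psi\|+F_{j-1}+F_j'\le\sqrt{Y_j\cE^j}+2L^{-20}.
\]
If $h_j\ge2xY_j/L$, this gives $(x/L)\|D_j\Psi\|^2\le\cE^j+4L^{-40}$. By Lemma~\ref{lem:env}, except with probability $Cx^pK^{1-p}$, all other weak links have $h_j\le K/L$. For these we need a sharper bound.

Call one of the sites $i=j-J,j-2J,\dots,j-J^2$ \emph{good} if
\[
g_i\le J^{1/2}\qquad\text{and}\qquad\sum_{r\ge\lfloor J/m\rfloor}G_{ir}\le J^{-1/2}.
\]
By (\ref{eq:moments}) and Markov's inequality, at least half of these sites are good, except with probability $CJ^{-1/4}$. The same holds for their mirror images about edge $j$. Both events are independent of $h_j$. So they hold at every weak link with $h_j\le K/L$, except with probability $CKJ^{-1/4}$.

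The edge sets $(i-J,i]$ are disjoint, so some good $i$ has $\cE_{i-J,i}\le2\cE^j/J$. The terms of (\ref{eq:prop}) with $r<\lfloor J/m\rfloor$ involve only these edges. Splitting the sum there gives $F_i\le3J^{-1/4}\sqrt{\cE^j}+L^{-20}$. Choose $i'$ on the right in the same way.

Let $\Phi=P^u_{[j-2n,i)}P^s_{(i',j+2n)}\Psi$, so that $\|\Phi\|\ge\|D_j\Psi\|$. Take the reduced state of $\Phi$ on $[i,i']$ and its trees. Complete it by $u$ on the left and $s$ on the right. The result is a mixture, of total weight $\|\Phi\|^2$, of trial states for $w_j^M$. It is a product state if $\Psi$ is. The edges inside $[i,i']$ and its trees cost no more than they do in $\Psi$. The two boundary edges cost at most $F_i^2$ and $(F_{i'}')^2$, because $f_i(u_{i-1},\cdot)=b_iU_i$. Thus $w_j^M\|D_j\Psi\|^2\le\cE^j+F_i^2+(F'_{i'})^2$. In both cases we have shown
\begin{equation}
\min(W,x/L)\,\|D_j\Psi\|^2\le(1+CJ^{-1/2})\cE^j+4L^{-40}.\label{eq:onewall}
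\end{equation}

\emph{Some wall must occur.} List the weak links as $j_1<\dots<j_t$, and put $j_0=1$ and $j_{t+1}=L$. Measure the blocks $[j_l,j_l+2n)$, $0\le l\le t$, in the $s$-frame. Measure all other interior path qubits in the $u$-frame. Consider three kinds of event:
\begin{enumerate}
\item[(I)] For some $l$, a qubit of $[j_l,j_l+2n)$ and a qubit of $[j_l+3n,j_l+4n)$ both read 1.
\item[(II)] For some $l$, a qubit of $[j_l+4n,j_{l+1})$ reads 1 while the preceding $n$ qubits read 0.
\item[(III)] The outcome $D_j$ occurs at some weak link $j$.
\end{enumerate}
Suppose none of them occurs, and the $s$-block at $j_l$ contains a 1. Then $[j_l+3n,j_l+4n)$ reads 0 by the absence of (I), and all of $[j_l+3n,j_{l+1})$ reads 0 by the absence of (II). If $l<t$, the absence of (III) shows that the next $s$-block contains a 1. By induction, if $Q_0$ fails then $Q_L$ holds. Hence $\|(1-Q_0)(1-Q_L)\Psi\|^2$ is at most the total probability of (I), (II) and (III).

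By Lemmas~\ref{lem:clause}--\ref{lem:env}, events (I) and (II) have total probability $O(n^2L^{1-\delta})\cE+O(L^{-30})$. After multiplication by $x/L$, the coefficient of $\cE$ is $o(1)$. For (III) we sum (\ref{eq:onewall}) over the weak links, whose neighborhoods are disjoint. This proves (\ref{eq:wall}).
\end{proof}

\subsection{Entangled walls are cheaper}
\label{sub:limit}

We now find the law of $W$. Condition on $h_j=z/L$, with $z>0$ fixed. Use $u$-frames to the left of edge $j$ and $s$-frames to its right, on the path and on the trees. In these frames the conditioning affects only $f_j$. As $L\to\infty$, $f^{00}$ vanishes and $(f^{01},f^{10},f^{11})$ becomes a uniform unit vector in $\CC^3$.

In this limiting environment define
\[
\xi_0=1,\qquad \xi_{k-j}=|\rho_{k,j-1}f^{10}|^2/b_k^2\quad(k<j),
\]
and define $\xi_k$ for $k>0$ by reflection. We extend the i.i.d.\ triples indefinitely in both directions. Since $\EE\sqrt{\xi_k}$ decays geometrically, $\sum_k\xi_k$ is finite almost surely. Ties among the $\xi_k$ have probability zero.

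We have $\EE[(1+|\gamma_{k,j-1}|^2)/b_k^2]=3(j-k)$. So (\ref{eq:ratio}) shows that $h_j/h_k\to\xi_{k-j}$ in probability, uniformly for $|k-j|\le2n$. The event that $j$ is a weak link therefore becomes
\[
\cA=\{\xi_k<1\text{ for all }k\ne0\}.
\]

Next consider $w_j^M$. Write its energy as $\|\mathsf F\Psi\|^2$, where $\mathsf F$ stacks the contractions with all the edges. Then $\mathsf F=\mathsf F_0+f^{00}\mathsf F_1+O(h_j)$, where $\mathsf F_1$ is contraction with $\langle00|$ on edge $j$. The two frozen boundaries force the kernel of $\mathsf F_0$ to be spanned by the all-zero state $|\mathbf0\rangle$. The minimizer has energy at most $h_j$, so up to a phase it is $|\mathbf0\rangle+f^{00}\chi+O(h_j)$ with $\chi\perp|\mathbf 0\rangle$ bounded. Hence
\begin{equation}
\frac{w_j^M}{h_j}\to\frac1{Z_M}:=\min_{\chi}\big\|\mathsf F_0\chi+\mathsf F_1|\mathbf0\rangle\big\|^2 .\label{eq:Z}
\end{equation}
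Here $\chi$ is any vector on the free qubits. In the product problem it is tangent to the product states, so it is a combination of single flips. In both problems $Z_M\ge1$ increases with $M$ to a limit $Z$. We define
\begin{equation}
\kappa(\nu)=3\,\EE[Z;\cA].\label{eq:kappa}
\end{equation}

\begin{lem}\label{lem:kappa}
In the product problem $\kappa=3$. In the quantum problem $\kappa>3$.
\end{lem}

\begin{proof}
Let $\chi$ have amplitude $x_k$ for a single flip at $k$. Flips on the trees can be chosen so that the tree edges cost nothing. The residual on an edge $k<j$ is $e_k=b_kx_k-a_kx_{k-1}$, with $x_{j-M-1}=0$. Thus $x_{j-1}=\sum_{k=j-M}^{j-1}\rho_{k,j-1}e_k/b_k$, and similarly on the right. On edge $j$ the residual is $e_j=1+f^{10}x_{j-1}+f^{01}x_j$.

So the residuals obey a single constraint $\sum_k\beta_ke_k=1$, with $|\beta_k|^2=\xi_{k-j}$ and $\beta_j=1$. Minimizing $\sum_k|e_k|^2$ gives
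\[
Z_M^{\rm prod}=\sum_{|k|\le M}\xi_k,\qquad e_j=1/Z_M^{\rm prod}.
\]

Fix $k$, and compute the limit of $L\,\PP(j\text{ is a weak link},\,h_{j+k}\le1/L)$ in two ways. Conditioning on $h_j$ gives $3\EE[\xi_k;\cA]$. Conditioning on $h_{j+k}$ gives $3\PP(\xi\text{ is maximal at }-k)$. Summing over $k$ yields $\EE[Z^{\rm prod};\cA]=1$. In particular $\PP(\cA)>0$.

In the quantum problem, add to the optimal single-flip vector a double flip of qubits $j-1$ and $j$, with amplitude $t$. This changes $e_j$ by $tf^{11}$. On any other edge, the new residual has a flipped qubit outside that edge, so it is orthogonal to the old residual. Let $d$ be the number of edges meeting $j-1$ or $j$. The objective in (\ref{eq:Z}) changes by at most
\[
2\,\mathrm{Re}(tf^{11})/Z_M^{\rm prod}+d|t|^2 .
\]
Optimizing $t$ gives $Z_M\ge Z_M^{\rm prod}+|f^{11}|^2/d$. Therefore $\kappa\ge3+3\EE[|f^{11}|^2/d;\cA]>3$.
\end{proof}

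\begin{proof}[Proof of the Path Theorem]
Inequality (\ref{eq:pin}) follows from (\ref{eq:prop}) and Lemma~\ref{lem:env}(c).

Let $I_j$ be the event that $j$ is a weak link with $h_j\le K/L$ and $w_j^M\le y/L$. Integrating over $z$ gives
\[
L\,\PP(I_j)\to3\int_0^K\PP(\cA,\ z\le yZ_M)\,dz=3\,\EE[\min(K,yZ_M);\cA].
\]
Cut the path into intervals of length $\lfloor L^{1/4}\rfloor$, separated by gaps of length $4n$. W.h.p.\ no $I_j$ occurs in a gap or in the leftover piece. The event $I_j$ depends only on the triples, the $\sigma$'s and the trees within distance $n$ of $j$. By mixing, the intervals are independent up to total variation error $o(1)$. Two weak links are more than $n$ apart, so mixing also gives $\PP(I_j\cap I_{j'})=O(L^{-2})$ for $j\neq j'$. Thus an interval contains some $I_j$ with probability asymptotic to the sum of its $\PP(I_j)$. It follows that
\begin{equation}
\PP(LW>y)\to\exp\left(-3\,\EE[\min(K,yZ_M);\cA]\right).\label{eq:poisson}
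\end{equation}

We know that $w\le W+O(L^{-20})$ w.h.p. For the converse, freeze the ends in $s_0^\perp$ and $u_L^\perp$ and let $\Psi$ minimize the energy. If $\cE\le x/L$, then (\ref{eq:pin}) shows that $\|Q_0\Psi\|$ and $\|Q_L\Psi\|$ are $o(1)$. Hence, whenever (\ref{eq:pin}) and (\ref{eq:wall}) hold,
\[
\min(W,x/L)\le(1+CJ^{-1/2})w+O(L^{-20}).
\]
Take $x=2y$. Let $L\to\infty$, then $J\to\infty$, and then $K\to\infty$. By (\ref{eq:poisson}) and monotone convergence, $\PP(Lw>y)\to e^{-\kappa y}$.

If instead we keep $K=1$, the same argument gives $\liminf\PP(Lw>y)\ge e^{-3}-C(2y)^p$. This is positive for small $y$, so $\kappa<\infty$.

Finally, (\ref{eq:poisson}) gives $\limsup\PP(W>x/L)\le e^{-3x\PP(\cA)}$ when $K\ge x$. Choosing $x$, then $K$, then $J$ large in Lemma~\ref{lem:wall} proves (\ref{eq:pay}).
\end{proof}

\section{From paths to graphs}
\label{sec:graphs}

The arguments of this section apply both to $E_0$ and, with the weights of the product problem, to $\Ep$.

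\subsection{The energy solves a deletion problem}

Let $G$ be obtained from a multigraph $\cK$, its kernel, by replacing each edge by a path and attaching trees. Each edge $e$ of $\cK$ then has a weight $w_e$. Let $\opt(\cK)$ be the least total weight of a set of edges whose deletion leaves at most one loop in each component. We write $|\cK|$ for the number of edges.

Call $s_0$ and $u_L$ the \emph{incoming states} at the two ends of a path. The law of a path is invariant under separate rotations of its two end qubits. So all incoming states are independent and Haar distributed.

Fix $\eta>0$ and let $\ell$ be a large length scale. Call a subgraph $\cK'\subset\cK$ \emph{regular} if it has the following properties:
\begin{enumerate}
\item Its degrees are at most three.
\item Each of its paths has length in $[\ell/\log\ell,\ell\log\ell]$, has weight at most $\ell^{-1}\log^2\ell$, and satisfies (\ref{eq:pay}) and (\ref{eq:pin}).
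\item Any two of its incoming states $v,v'$ at a common vertex have $|\det(v,v')|\ge\ell^{-1/10}$.
\end{enumerate}

\begin{lem}\label{lem:opt}
We have $E_0\le\opt(\cK)$. If $\cK'$ is regular and $\ell$ is large enough in terms of $\eta$, then
\[
\opt(\cK')\le(1+2\eta)E_0+|\cK'|\,\ell^{-8}.
\]
\end{lem}

\begin{proof}
Remove the paths of an optimal set. What remains has a satisfying product state \cite{LMSS}: choose an eigenvector of the transfer matrix around each loop, and propagate. Each removed path can then be filled in at cost at most $w_e$.

For the lower bound, let $\Psi$ be a ground state. Measure $Q_0$ and $Q_L$ on every path of $\cK'$. These projectors act on disjoint sets of qubits. Say that a path \emph{claims} an end vertex if the corresponding projector has outcome one.

Two claims on the same vertex form a \emph{conflict}. Let $Q,Q'$ be their projectors and $v,v'$ their incoming states. Put $V=\det(v,\cdot)$ and $V'=\det(v',\cdot)$. Cramer's rule gives
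\begin{equation}
|\det(v,v')|\,\|QQ'\Psi\|\le\|VQ\Psi\|+\|V'Q'\Psi\|.\label{eq:conflict}
\end{equation}
By (\ref{eq:pin}), this conflict has probability at most $\ell^{3/4}(\cE_e+\cE_{e'})+\ell^{-9}$. Here $\cE_e$ and $\cE_{e'}$ are the energies on the two paths.

Delete each path that makes no claim or is involved in a conflict. The remaining edges can be assigned to distinct end vertices, so each remaining component has at most one loop. The deleted weight is therefore at least $\opt(\cK')$ for every outcome.

Now take expectations. By (\ref{eq:pay}), the paths with no claim contribute at most $(1+\eta)E_0+|\cK'|\ell^{-9}$. The conflicts contribute $O(\ell^{-1/4}\log^2\ell)E_0+O(|\cK'|\ell^{-9})$.
\end{proof}

\subsection{Figure eights}

\begin{proof}[Proof of the Figure Eight Theorem]
Let $w_1,w_2$ be the weights of the two arcs. Removing either arc leaves one loop, so $E_0\le\min(w_1,w_2)$.

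For the lower bound, measure the claims as above, but now regard any two claims as a conflict. Two claims on the same end of the chord are controlled by (\ref{eq:conflict}). For claims on opposite ends, transport one incoming state $v$ across the chord, to $\tilde v=Tv/b$ with $b=\|Tv\|$. If $f$ is the constraint on the chord and $\tilde V=\det(\tilde v,\cdot)$, then (\ref{eq:step}) for a single edge gives
\[
\|\tilde VQ\Psi\|\le\left(\|f\Psi\|+2\|VQ\Psi\|\right)/b .
\]
W.h.p.\ $b\ge1/\log L$, and $\tilde v$ is independent of the other incoming state. So (\ref{eq:conflict}) applies again. W.h.p.\ every conflict has probability $O(L^{3/4}E_0+L^{-9})$.

In every outcome there is a conflict, or one arc makes no claim. Since $w_1,w_2\le L^{-1}\log L$ w.h.p., inequality (\ref{eq:pay}) gives $\min(w_1,w_2)\le(1+2\eta)E_0+O(L^{-9})$. The two weights are independent and the arc lengths sum to $L$. The Path Theorem now gives the result.
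\end{proof}

\subsection{The random graph}

We use two facts about the random graph with edge probability $(1+\eps)/N$, where $\eps\to0$ and $\eps^3N\to\infty$. First, w.h.p.\ every component but the largest has at most one loop \cite{Luczak}, and so has zero energy. Second, Ding, Kim, Lubetzky and Peres \cite[Theorem~2]{DKLP} show that any graph property holding w.h.p.\ in the following model also holds w.h.p.\ for the largest component. Let $\mu<1$ solve $\mu e^{-\mu}=(1+\eps)e^{-(1+\eps)}$, so that $1-\mu\sim\eps$.
\begin{enumerate}
\item Draw a Gaussian $\Lambda$ of mean $1+\eps-\mu$ and variance $1/(\eps N)$. Give $N$ vertices independent Poisson($\Lambda$) degrees, and keep those of degree at least three, conditioned on an even degree sum. Let $\cK$ be the random multigraph with these degrees (the configuration model).
\item Replace the edges by paths with independent geometric lengths of mean $1/(1-\mu)$.
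\item Attach an independent Poisson($\mu$) Galton--Watson tree to every vertex.
\end{enumerate}
W.h.p.\ $\cK$ has $N_\cK\sim\frac43\eps^3N$ vertices. The sum of the fourth powers of the degrees that exceed three is $o(N_\cK)$. In particular $\cK$ converges locally to the 3-regular tree.

\begin{proof}[Proof of the Critical Energy Theorem]
We work in the model above. Let $\kappa=\kappa_1$ in the quantum problem and $\kappa=3$ in the product problem. The weights $w_e$ are i.i.d., and $\eps$ times the length of a path converges to a unit exponential variable. By the Path Theorem,
\[
\PP(w_e>\eps t)\to\int_0^\infty e^{-\kappa ts}e^{-s}\,ds=\frac1{1+\kappa t}=:q .
\]

Let $\cK_t$ be the spanning subgraph formed by the edges with $w_e>\eps t$. The \emph{excess} $\ex$ of a graph is the least number of deletions that leave at most one loop per component. It equals the number of edges, minus the number of vertices, plus the number of tree components. The edge sets of zero excess are the independent sets of a matroid, the bicircular matroid. So it is optimal to keep edges greedily in order of decreasing weight, and this deletes exactly $\ex(\cK_t)$ edges of weight above $\eps t$. Therefore
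\begin{equation}
\opt(\cK)=\eps\int_0^\infty\ex(\cK_t)\,dt .\label{eq:integral}
\end{equation}

Locally, $\cK_t$ is percolation with parameter $q$ on the 3-regular tree. The number of tree components per vertex converges along with the local structure, and finite clusters of the tree have no excess. So $\ex(\cK_t)/N_\cK$ converges in probability to the density of edges, minus the density of vertices, in infinite clusters. A given branch fails to reach infinity with probability $z=\min(1,\kappa t)$, the least root of $z=1-q+qz^2$. The limit is thus
\begin{equation}
\tfrac32q(1-z^4)-(1-z^3)=\tfrac12(1-\kappa t)_+^3 .\label{eq:excess}
\end{equation}

Large $t$ does not contribute. A graph of positive excess contains a path on some number $k\ge1$ of vertices, together with two further edges that join its ends to vertices of the path. In the configuration model there are at most $k^2(\sum_x\deg(x)^4)^k\le k^2(C|\cK|)^k$ ways to choose the half-edges of such a subgraph. Each choice is present in $\cK_t$ with probability at most $(Cq/|\cK|)^{k+1}$. For a large constant $t=t_0$, the sum over $k$ is $O(1/|\cK|)$. So w.h.p.\ $\ex(\cK_t)=0$ for all $t\ge t_0$.

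On $[0,t_0]$ the ratio $\ex(\cK_t)/N_\cK$ is bounded and monotone. Eqs.~(\ref{eq:integral}) and (\ref{eq:excess}) therefore give, in probability,
\[
\frac{\opt(\cK)}{\eps^4N}\to\frac43\int_0^{1/\kappa}\frac{(1-\kappa t)^3}{2}\,dt=\frac1{6\kappa}.
\]

It remains to apply Lemma~\ref{lem:opt} with $\ell=1/\eps$. Each condition of regularity fails at a typical edge or vertex with probability $o(1)$. So w.h.p.\ there is a regular $\cK'$ that omits only $o(N_\cK)$ edges. Omitting an edge lowers the excess by at most one. Using (\ref{eq:integral}) on $[0,t_0]$, we get $\opt(\cK')\ge\opt(\cK)-o(\eps N_\cK)$. Since $\eta$ is arbitrary, the two bounds of Lemma~\ref{lem:opt} agree asymptotically.
\end{proof}

\section{Conclusions and Outlook}
\label{sec:conclusion}

Just above its threshold, random 2-QSAT has an energy of order $(\alpha-1/2)^4N$. As with satisfiability, the answer is a graph problem: delete the cheapest set of paths that leaves one loop per component. Quantum mechanics enters through the single number $\kappa_1$. By the construction in Lemma~\ref{lem:wall}, states that are entangled only near isolated weak links come within any fixed relative error of $E_0$. Product states miss it by the factor $\kappa_1/3>1$.

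We have not evaluated $\kappa_0$ or $\kappa_1$. Eq.~(\ref{eq:Z}) gives convergent lower bounds on both, which could be sampled numerically. We have also not treated the critical window $\eps=O(N^{-1/3})$, where our formula suggests energies of order $N^{-1/3}$. Finally, the proofs use the two-qubit identity behind (\ref{eq:compose}) throughout, and they say nothing about the onset of the energy for projectors on three or more qubits.

\appendix

\section{Block Bound}
\label{sec:block}

\begin{blockthm}
Let $(\gamma_t,\rho_t)$ follow the recursion (\ref{eq:rec}) from $(0,1)$. Let $\tau$ be the first $t\ge1$ with $|\gamma_t|\le1/2$. There are $\theta\in(0,1/2)$ and an integer $m$ such that, with $p=1+0.95\theta$, the variables
\[
X_t=\left(|\gamma_t|^2+|\rho_t|^2\right)^p|\rho_t|^{-2\theta}
\]
satisfy $\EE X_{\min(\tau,m)}<1$.
\end{blockthm}

\begin{proof}
The recursion ignores the normalization of the triple. So we take $a,c$ standard complex Gaussian and $b^2$ Gamma(2), all independent. Put $q=p-\theta\in(0,1)$. Then
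\begin{equation}
X_t\le2^{p-1}\left(|\gamma_t|^{2p}|\rho_t|^{-2\theta}+|\rho_t|^{2q}\right).\label{eq:split}
\end{equation}
The proof has three steps.
\begin{enumerate}
\item \emph{We have $\EE|\rho_\tau|^2\le5/8$.} Given $\gamma$, put $y=1+|\gamma|^2$ and $\zeta=(c+a\gamma)/\sqrt y$. Then $\zeta$ is a standard complex Gaussian, and $\EE[|a|^2\mid\zeta]=(1+|\gamma\zeta|^2)/y$. One step multiplies $|\rho|^2/y$ by $y|a|^2/(b^2+y|\zeta|^2)$.

The variable $S=b^2+|\zeta|^2$ is Gamma(3). It is independent of $\beta=|\zeta|^2/S$, and $\EE S^{-1}=1/2$. So the multiplier has mean
\[
\EE\,\frac{1+|\gamma\zeta|^2}{S+|\gamma\zeta|^2}=\EE\,\frac{1/2+|\gamma|^2\beta}{1+|\gamma|^2\beta}\le1 .
\]
At $\gamma=0$ the mean is $1/2$. Thus $|\rho_t|^2/(1+|\gamma_t|^2)$ is a nonnegative supermartingale with mean $1/2$ at $t=1$. Optional stopping and $1+|\gamma_\tau|^2\le5/4$ give the claim.

\item \emph{We have $\EE X_\tau<1$ for small $\theta$.} By Cauchy--Schwarz,
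\[
\pi_t:=\EE\left[|\rho_t|^{-2\theta};\tau\ge t\right]\le\omega(-2\theta)^{t/2}\,\PP(\tau\ge t)^{1/2}.
\]
Since $\tau$ has an exponential tail, $\pi_t\le Ce^{-c_0t}$ uniformly for small $\theta$. Dominated convergence gives $\EE|\rho_\tau|^{-2\theta}\to1$ as $\theta\to0$. By (\ref{eq:split}), step 1 and Jensen's inequality,
\[
\EE X_\tau\le2^{p-1}\left(\tfrac14\EE|\rho_\tau|^{-2\theta}+(5/8)^q\right).
\]
The right side tends to $7/8$. Fix a small $\theta$ for which it is below one.

\item \emph{Truncation at $m$ costs little.} Let $v_t=\EE[|\gamma_t|^{2p}|\rho_t|^{-2\theta};\tau>t]$. Choose $\eta>0$ with $(1+\eta)\omega(q)<1$. We have
\[
|c+a\gamma|^{2p}\le(1+\eta)|a\gamma|^{2p}+C|c|^{2p},\qquad \EE\left[|c/b|^{2p}|a/b|^{-2\theta}\right]<\infty .
\]
Hence $v_{t+1}\le(1+\eta)\omega(q)v_t+C\pi_t$, and so $v_t\to0$. By (\ref{eq:split}),
\[
\EE X_{\min(\tau,m)}\le\EE X_\tau+2^{p-1}\left(v_m+\omega(q)^m\right),
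\]
which is below one for large $m$.\qedhere
\end{enumerate}
\end{proof}

\end{document}
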